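# The best mixing time on a cycle with k added edges

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov chain on the $n$-cycle with uniform stationary distribution needs order $n^2$ steps to mix, reversible or not. We extend this bound to any fixed number $k$ of added edges. On a connected graph with $n$ vertices, $n+k$ edges and minimum degree at least two, every such chain needs $\Omega(n^{1+1/(2k+1)})$ steps. The bound holds for all irreducible chains if $n$ is replaced by the reciprocal of the largest stationary probability. The exponent is optimal for every $k$: it is attained on a cycle with $k$ suitably placed chords, where the best earlier construction with $k\ge1$ chords needed order $n^{1+1/(k+1)}$ steps. On a cycle with one diameter, the fastest chain with uniform stationary distribution mixes in $\Theta(n^{4/3})$ steps.**

## I. Introduction

A sampling or averaging algorithm based on a Markov chain is usually restricted to the edges of a given graph, while the transition probabilities are free. We ask how fast such a chain can be if the graph has only a few independent cycles.

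Let $G=(V,E)$ be a finite simple graph. A *chain on $G$* is a transition matrix $P$ on $V$ with $P(x,y)=0$ unless $x=y$ or $xy\in E$. All our chains are irreducible, and $\pi$ denotes the stationary distribution. Put

$$d(t)=\max_{x\in V}\max_{A\subset V}|P^t(x,A)-\pi(A)|,\qquad t_{\rm mix}(\varepsilon)=\min\{t: d(t)\le\varepsilon\}.$$

The chain is *reversible* if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$. We assume neither reversibility nor laziness.

We use three standard facts (see [1]). The function $d$ is non-increasing. We have $d(j\,t_{\rm mix}(1/8))\le4^{-j}$. Finally, if $P^t(x,y)\ge\nu(y)$ for all $x,y$, where $\nu$ is a measure of total mass $\gamma$, then $d(jt)\le(1-\gamma)^j$.

Gerencsér [2], [3] proved that every chain on the $n$-cycle with uniform $\pi$ has $t_{\rm mix}(1/8)\ge cn^2$. This is the case $k=0$, with uniform $\pi$, of our main result (Theorem 2). If $G$ is connected, has minimum degree at least two and satisfies $|E|=|V|+k$, then every irreducible chain on $G$ has

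$$t_{\rm mix}(1/8)\ge c_k\Big(\frac1{\max_x\pi(x)}\Big)^{1+\frac1{2k+1}}.$$

We first review earlier work. We then construct chains that attain this exponent for certain placements of $k$ chords, prove the lower bound, and apply both results to a single added edge.

## II. Known results on cycles with added edges

The fastest reversible chain on a graph, in the sense of the spectral gap, can be found by convex optimization [4]. On a cycle with boundedly many chords and uniform $\pi$, reversible chains always need order $n^2$ steps, because a long path of degree two vertices remains. Diaconis, Holmes and Neal [5] showed that a non-reversible chain can mix in linear time. Their graph can be viewed as a cycle with linearly many chords. The idea was developed into the theory of lifting in [6].

For a single added diameter, the simulations reported in [2] suggested a gain of only a constant factor. Gerencsér [7] later combined a drift along the cycle with one *random* chord, and obtained mixing time $O(n^{3/2})$ with probability bounded away from zero. Feng and Gerencsér [8] treated a biased walk with $k$ random chords and found the order $n^{1+1/(k+1)}$. Spectral gaps with a growing number of added connections are studied in [9].

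The lower bounds in [7] and [8] concern the particular chains defined there. For arbitrary transition probabilities and $k\ge1$ chords, we know of no earlier bound better than the linear one given by the diameter of the graph.

We take one idea from [7] and [8]: the position of the chain is nearly determined by the elapsed time and the net traffic on a few edges. We apply it to chains with arbitrary, inhomogeneous transition probabilities. In the construction, the main difference from those papers is that currents of different orders of magnitude are used on different arcs.

## III. Speedup by fast and slow arcs

*Theorem 1:* Fix $k\ge1$ and $\alpha>0$. Split the $n$-cycle into consecutive arcs $F_1,S_1,\dots,F_k,S_k$, where each of $F_1,\dots,F_k,S_k$ has at least $\alpha n$ vertices. The other arcs may have any size, including zero. For each $j$, add the chord joining the first and last vertices of $F_j$. If $n\ge n_0(k,\alpha)$, there is an irreducible chain on this graph with uniform stationary distribution and

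$$t_{\rm mix}(\varepsilon)\le C(k,\alpha)\,n^{1+\frac1{2k+1}}\log\frac1\varepsilon\qquad(0<\varepsilon<1/2).$$

The chain runs about $M$ laps on each $F_j$ and then drifts slowly through $S_k$. The lap times are tuned so that the numbers of laps act as the digits of the total time, written in base $M$. The noise collected on $S_k$ fills the remaining gaps.

In this section $c$ and $C$ are positive constants depending only on $k$ and $\alpha$, which may change between occurrences. We assume throughout that $n$ is large.

### A. The chain

For a constant $\kappa=\kappa(\alpha)\ge1$ to be chosen below, put

$$M=\lceil\kappa n^{1/(2k+1)}\rceil,\qquad\delta=1/M,\qquad T=nM,\qquad D=n/M^{k-1}.$$

Define lap times and speeds by

$$\tau_1=n,\qquad\tau_j=n+DM^{j-2}\quad(2\le j\le k),\qquad v_j=|F_j|/\tau_j\in[\alpha/2,1].$$

The transitions are as follows.

- From a vertex of $F_j$ other than the last, step forward with probability $v_j$. From the last vertex, take the chord with probability $v_j-\delta$.
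- Between consecutive vertices of $S_j$, step forward with probability $p=1/8+\delta$ and backward with probability $q=1/8$.
- From the last vertex of any nonempty arc, step forward with probability $\delta$.
- With the remaining probability, stay in place.

The off-diagonal part of $P$ is the sum of a rotation of strength $\delta$ around the whole cycle, rotations of strength $v_j-\delta$ around the $F_j$ and their chords, and a symmetric matrix. Hence $P$ is doubly stochastic. It is irreducible since $\delta>0$.

The chain visits the arcs in cyclic order and enters each at its first vertex. The successive sojourn times are therefore independent.

The mean sojourn time on an arc of $\ell$ vertices is $\ell M$. Indeed, let $P'$ be the restriction of $P$ to the arc. The row vector $g$ of expected numbers of visits is the unique solution of $g=gP'+(1,0,\dots,0)$. The first column sum of $P'$ is $1-\delta$ and the others are $1$, so $g=(M,\dots,M)$.

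Let $o$ be the first vertex of $F_1$. A *tour* starts at $o$ and ends with the next step from $S_k$ to $o$. Its length $R$ has mean $T$. A tour visits every vertex, so from any starting vertex the current tour ends after expected time at most $T$.

### B. The time spent on a slow arc

*Lemma 1:* Let $Z$ be the sojourn time on an arc $S_j$ with $\ell\ge2M$ vertices, where $M\ge8$. Put $\sigma=\sqrt{\ell M^3}$. There are absolute constants $c_0,C_0>0$ and a number $z_0\ge0$ with $|z_0-\ell M|\le C_0\sigma$ such that

$$\mathbb P(Z=z)\ge c_0/\sigma\qquad\text{for all integers }z\text{ with }|z-z_0|\le c_0\sigma.$$

*Proof:* All constants in this proof are absolute. We use the classical representation of a birth and death passage time as a sum of geometric variables [10], whose derivation we recall.

The restriction $P'$ is tridiagonal, with $p$ above and $q$ below the diagonal. Its diagonal entries are $1-p-q$, except that the first and last are $1-p$. Thus

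$$\mathbb E x^Z=\delta x\,\big[(I-xP')^{-1}\big]_{1\ell}=\frac{\delta p^{\ell-1}x^\ell}{\det(I-xP')}.\tag{1}$$

The matrix $I-P'$ is similar to $(\sqrt p-\sqrt q)^2I+\sqrt{pq}\,\Delta$. Here $\Delta$ is symmetric and tridiagonal, with $-1$ next to the diagonal. Its diagonal entries are $2$, except that the first and last are $2-\sqrt{q/p}\in[1,2]$.

Replace these two entries by $1$, and then by $2$. By monotonicity of eigenvalues, the $i$th smallest eigenvalue of $\Delta$ lies between $4\sin^2\frac{\pi(i-1)}{2\ell}$ and $4\sin^2\frac{\pi i}{2(\ell+1)}$. Also $\delta^2\le(\sqrt p-\sqrt q)^2\le2\delta^2$ and $1/8\le\sqrt{pq}\le1/4$. So the eigenvalues $g_1\le\dots\le g_\ell$ of $I-P'$ satisfy

$$\delta^2+\frac{(i-1)^2}{2\ell^2}\le g_i\le2\delta^2+\frac{3i^2}{\ell^2},\qquad g_i\le(\sqrt p+\sqrt q)^2\le\frac34.$$

Since (1) equals $1$ at $x=1$, it equals $\prod_ig_ix/(1-(1-g_i)x)$. Thus $Z$ is distributed as a sum of independent geometric variables with success probabilities $g_i$. In particular,

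$$\operatorname{Var}Z\le\sum_ig_i^{-2}\le\delta^{-4}+C\ell\delta^{-3}\le C\sigma^2.$$

For $i\le h:=\lfloor\delta\ell\rfloor$ we have $g_i\le5\delta^2$. For these $i$, the characteristic function $\chi_i$ of the $i$th summand satisfies

$$|\chi_i(\xi)|^{-2}=1+\frac{4(1-g_i)\sin^2(\xi/2)}{g_i^2}\ge1+c\xi^2\delta^{-4}\qquad(|\xi|\le\pi).$$

As $h\ge2$, Fourier inversion and Bernoulli's inequality give

$$\max_z\mathbb P(Z=z)\le\int_{\mathbb R}\frac{d\xi}{1+ch\xi^2\delta^{-4}/2}\le\frac{C\delta^2}{\sqrt h}\le\frac C\sigma.\tag{2}$$

Choose $C_0\ge1$ so that, by Chebyshev's inequality, the window $|z-\ell M|\le C_0\sigma$ has probability at least $3/4$. It contains at most $3C_0\sigma$ integers. Hence its integers with $\mathbb P(Z=z)\ge1/(12C_0\sigma)$ have total probability at least $1/2$. By (2) there are at least $c\sigma$ of them.

These integers are consecutive, because a convolution of geometric distributions is log-concave and hence unimodal [11]. (Unimodality is used similarly in [7].) Take $z_0$ to be their midpoint and $c_0$ small enough. ∎

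### C. The length of a tour

*Lemma 2:* For a suitable $\kappa$, we have $\mathbb P(R=s)\ge c/T$ for all integers $s\in[(k+4)T,(k+8)T]$.

*Proof:* Write $R=U+Y+Z$, where the three independent terms are the times spent on $F_1\cup\dots\cup F_k$, on $S_1\cup\dots\cup S_{k-1}$, and on $S_k$. Apply Lemma 1 to $Z$, with $\alpha n\le\ell\le n$. Then

$$\frac D\sigma\le\Big(\frac n{\alpha M^{2k+1}}\Big)^{1/2}\le(\alpha\kappa)^{-1/2}.$$

Fix $\kappa$ so that $D\le c_0\sigma/2$. Since $\sigma/T\le\sqrt{M/n}\to0$, we have $z_0\le2T$.

By Markov's inequality, $Y\le2T$ with probability at least $1/2$. Condition on a value $Y=y\le2T$, and put $u=s-y-z_0\in[kT,(k+8)T]$. As $n=DM^{k-1}$, we can write

$$u-D\sum_{j=2}^kM^{j-2}=ng+Dh+\xi,$$

where $g,h$ are integers, $0\le h<M^{k-1}$ and $0\le\xi<D$. The sum subtracted on the left is at most $n$, so $kM-2\le g\le(k+8)M$.

Expand $h=\sum_{j=2}^k(r_j-1)M^{j-2}$ with integers $1\le r_j\le M$, and put $r_1=g-r_2-\dots-r_k$. Then

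$$1\le r_j\le(k+8)M\quad(1\le j\le k),\qquad\sum_{j=1}^kr_j\tau_j=u-\xi.$$

The numbers $L_j$ of laps on the arcs $F_j$ are independent and geometric, with success probabilities $\delta/v_j\in[\delta,2\delta/\alpha]$. Hence

$$\mathbb P(L_1=r_1,\dots,L_k=r_k)\ge cM^{-k}.$$

Given this event, the time on $F_j$ is a sum of $r_j|F_j|$ independent geometric holding times with success probability $v_j$. So $U$ has conditional mean $u-\xi$ and conditional variance at most $CT$.

Now $\sigma^2/T\ge\alpha M^2\to\infty$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $|U-u|\le D+c_0\sigma/2\le c_0\sigma$. In that case $z=s-y-U$ is within $c_0\sigma$ of $z_0$, and Lemma 1 applies to it. Altogether,

$$\mathbb P(R=s)\ge\frac c{M^k\sigma}\ge\frac cT\Big(\frac n{M^{2k+1}}\Big)^{1/2}\ge\frac cT.\qquad∎$$

*Proof of Theorem 1:* From any vertex $x$, the current tour ends by time $2T$ with probability at least $1/2$. By Lemma 2, for each integer $s\in[(k+6)T,(k+8)T]$, the following tour ends exactly at time $s$ with probability at least $c/T$.

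Put $t=(k+8)T$ and decompose according to the last end of a tour up to time $t$. For all $x,y$,

$$P^t(x,y)\ge\nu(y):=\frac cT\sum_{i=0}^{T-1}\mathbb P_o(X_i=y,\ R>i).$$

The total mass of $\nu$ is at least $c\,\mathbb P(R\ge T)$, which is bounded below by a positive constant by Lemma 2. Hence $d(jt)\le(1-c)^j$. Since $t\le Cn^{1+1/(2k+1)}$, the theorem follows. ∎

## IV. No further speedup is possible

*Theorem 2:* For every integer $k\ge0$ there is a constant $c_k>0$ with the following property. Let $G=(V,E)$ be connected, with minimum degree at least two and $|E|=|V|+k$. Consider any irreducible chain on $G$, and put $N=1/\max_x\pi(x)$. Then

$$t_{\rm mix}(1/8)\ge c_kN^{1+\frac1{2k+1}}.$$

In particular, if $\pi$ is uniform, the bound holds with $N=|V|$.

The degree assumption cannot simply be dropped. On any graph containing a spanning star, put probability $1/|V|$ on each edge of the star in both directions. This chain mixes in $O(|V|)$ steps.

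The plan is to count the likely values of $X_t$, given $X_0$. Each path with a sufficiently strong current carries a clock, which recovers the time spent on the path from the net progress along it. Together the clocks determine $X_t$ up to about $\sqrt t$ positions, once $k$ integers of size $O(t/N)$ are known. A weaker current makes a clock less accurate, but it reduces the range of one of these integers by the same factor. Mixing therefore requires $(t/N)^k\sqrt t\ge cN$.

### A. Threads and currents

Call the vertices of degree at least three *junctions*. If $k=0$, declare one arbitrary vertex to be a junction. The edges of $G$ split into *threads*. These are paths $x_0,\dots,x_\ell$ whose ends are junctions, possibly the same one, and whose inner vertices are not junctions.

Junctions and threads form a connected multigraph $H$ with $k$ more edges than vertices. Since $\sum_x(\deg x-2)=2k$, there are at most $b:=3k+1$ junctions and at most $b$ threads.

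Put $m(x)=N\pi(x)\le1$ and $Q(x,y)=m(x)P(x,y)\le1$. By stationarity, $\sum_yQ(x,y)=\sum_yQ(y,x)$. Hence the *current*

$$J_e=Q(x_{i-1},x_i)-Q(x_i,x_{i-1})$$

of a thread $e$ does not depend on $i$. Orient each thread so that $J_e\ge0$. The currents form a circulation on $H$, meaning that inflow equals outflow at each junction.

From now on, $X_0,\dots,X_t$ is the chain started from $\pi$, and $M=t/N$. The expected number of visits to $x$ before time $t$ is $Mm(x)$. The expected number of steps from $x$ to $y$ is $MQ(x,y)$.

Let $y_0,\dots,y_r$ be distinct consecutive vertices of a thread, listed in either direction. A *passage* over this path is a piece of the trajectory that starts at $y_0$, ends at $y_r$, and stays in $\{y_1,\dots,y_{r-1}\}$ in between.

*Lemma 3:* If the thread has current $J$ and $r\ge2$, the expected number of passages is at most $M(J+1/r)$.

*Proof:* Put $h_0=0$ and $h_r=1$. For $0<i<r$, let $h_i$ be the probability of reaching $y_r$ before $y_0$ from $y_i$. Put $u_i=Q(y_{i-1},y_i)$. Then $Q(y_i,y_{i-1})=u_i-J'$, where $J'=\pm J$ does not depend on $i$. The expected number of passages is at most $Mu_1h_1$.

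For $0<i<r$ we have

$$u_{i+1}(h_{i+1}-h_i)=(u_i-J')(h_i-h_{i-1}).$$

Summing these equations gives $u_1h_1=u_i(h_i-h_{i-1})+J'h_{i-1}$ for $1\le i\le r$. Choose $i$ with $h_i-h_{i-1}\le1/r$. ∎

### B. A clock on a thread

Consider a thread $x_0,\dots,x_\ell$ with $\ell\ge2$ and current $J>0$. Put $u_i=Q(x_{i-1},x_i)\in[J,1]$. Define $a_i\ge0$ by

$$a_1=0,\qquad u_{i+1}a_{i+1}=m(x_i)+(u_i-J)a_i\quad(0<i<\ell).\tag{3}$$

Put $\tau=a_1+\dots+a_\ell>0$, and $\varphi(x_i)=a_1+\dots+a_i\in[0,\tau]$ for inner vertices $x_i$.

Let $a(x_{i-1},x_i)=a_i$ and $a(x_i,x_{i-1})=-a_i$, and let $a$ vanish on all other pairs. The reading of the clock is

$$A=\sum_{s<t}a(X_s,X_{s+1}).$$

Let $O$ be the number of times $s<t$ at which $X_s$ is an inner vertex of the thread.

*Lemma 4:* (a) For any interval $I$ of length $|I|$, the inner vertices with $\varphi(x)\in I$ have total $m$-mass at most $1+1/J+J|I|$.

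(b) If $t\le N^2$, then $\mathbb E|A-O|\le3\sqrt t/J$.

*Proof:* Put $w_i=u_ia_i$. As $u_i\le1$, equation (3) gives $w_{i+1}\le1+(1-J)w_i$. Hence $0\le w_i\le1/J$ for all $i$. We can also write (3) as

$$m(x_i)=Ja_i+w_{i+1}-w_i.\tag{4}$$

The vertices in (a) are consecutive, say $x_g,\dots,x_h$. Sum (4) over $g<i\le h$ and add $m(x_g)\le1$. This proves (a).

Next sum (4) over all inner vertices. Using $w_1=0$ and $Ja_\ell\le w_\ell$, we get $J\tau\le N$.

Let $f(x)=\sum_yP(x,y)a(x,y)$. By (3), $f=1$ at the inner vertices. At $x_\ell$ we have $m(x_\ell)|f(x_\ell)|=(u_\ell-J)a_\ell\le1/J$. Since $a_1=0$, the function $f$ vanishes everywhere else. Therefore

$$\mathbb E\Big|\sum_{s<t}f(X_s)-O\Big|\le\frac MJ\le\frac{\sqrt t}J.$$

The difference $A-\sum_{s<t}f(X_s)$ is a sum of martingale increments. Its second moment is at most

$$t\,\mathbb E\,a(X_0,X_1)^2=M\sum_i(2u_i-J)a_i^2\le2M\sum_iw_ia_i\le\frac{2M\tau}J\le\frac{2t}{J^2}.$$

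Part (b) follows, as $1+\sqrt2<3$. ∎

### C. Counting the possible positions

*Proof of Theorem 2:* Put $\beta=1/(10b)$ and $K=100b/\beta^2$. Let $0<\theta\le\beta/(2K)$ be a small constant depending only on $k$, to be fixed at the end. Since $t_{\rm mix}(1/8)\ge1$, we may assume that $N$ is large in terms of $k$. Set

$$t=\lfloor\theta N^{1+1/(2k+1)}\rfloor,\qquad r=\lceil KM\rceil.$$

Then

$$1\le M\le\theta N^{1/(2k+1)},\qquad t\le N^2,\qquad M\le\sqrt t,\qquad r\le2KM\le\beta N.$$

If $k\ge1$, then also $M^3\le N$, that is, $M^2\le\sqrt t$.

It suffices to prove that $d(t)>\beta/4$. Indeed, this gives $j\,t_{\rm mix}(1/8)>t$ for any $j$ with $4^{-j}\le\beta/4$. So suppose that $d(t)\le\beta/4$.

Call a thread *active* if it has more than $2r$ edges and its current is at least $1/r$. By Lemma 3, on a thread with current below $1/r$, a given path of at least $r$ edges is passed with probability at most $2M/r\le2/K$.

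*Step 1: the heaviest thread is active.* Let $e_0$ be a thread whose set $B$ of inner vertices has the largest stationary measure, and let $J_0$ be its current. Then $\pi(B)\ge(1-b/N)/b\ge5\beta$. As $N$ is large, $B$ splits into four consecutive blocks $B_1,\dots,B_4$, each of measure at least $\beta$. Each block has at least $\beta N\ge r$ vertices, so $e_0$ has more than $2r$ edges.

To get from $B_2$ to $B_4$, the chain must pass forward over $B_3$ or backward over $B_1$. If $J_0<1/r$, this gives $\mathbb P(X_0\in B_2,X_t\in B_4)\le4/K$. But $d(t)\le\beta/4$ makes this probability at least $3\beta^2/4>4/K$. So $e_0$ is active.

*Step 2: a typical event.* Let $e_*$ be an active thread of smallest current, and call this current $J_*$. Write $A_e,O_e,\tau_e$ for the quantities of Section IV-B on an active thread $e$. Put $\tau_e=0$ on inactive threads.

Let $W$ consist of the junctions and of those vertices of inactive threads that are within $r$ steps of an end of their thread. If $k\ge1$, then $|W|\le3br\le6bKM$. If $k=0$, the only thread is active and $|W|=1$. In both cases the expected number of visits to $W$ before time $t$ is at most $6bK\sqrt t$.

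Let $\mathcal G$ be the event that all of the following hold.

1. The first edge of each thread is used at most $KM$ times, counting both directions.
2. There are at most $KMJ_*$ passages over the first $r$ edges of $e_*$, counting both directions.
3. On no inactive thread with more than $2r$ edges is there a passage from an end to the vertex $r$ steps further in.
4. The set $W$ is visited at most $6bK^2\sqrt t$ times before time $t$.
5. For every active thread $e$, we have $|A_e-O_e|\le K\sqrt t/J_*$.

By Markov's inequality and Lemmas 3 and 4, these fail with probabilities at most $2b/K$, $4/K$, $4b/K$, $1/K$ and $3b/K$, respectively. For the second we used $1/r\le J_*$. Hence $\mathbb P(\mathcal G^c)\le14b/K\le\beta^2/4$.

*Step 3: reading the clocks.* Suppose that $\mathcal G$ holds and $X_0,X_t\in B$. By property 3, every $X_s$ is either in $W$ or an inner vertex of an active thread. Properties 4 and 5, with $J_*\le1$, then give

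$$\Big|\sum_{e\text{ active}}A_e-t\Big|\le\sigma:=\frac{7bK^2\sqrt t}{J_*}.\tag{5}$$

Close the trajectory by appending the path from $X_t$ to $X_0$ inside $B$. For a closed walk, the net number of forward crossings is the same on all edges of a thread $e$. Call it $z_e$. These numbers form an integer circulation on $H$.

The appended path avoids the first edge of every thread. If $e_*\ne e_0$, then $z_{e_*}$ is the number of forward passages in property 2 minus the number of backward ones. Thus

$$|z_e|\le KM\ \text{ for all }e,\qquad|z_{e_*}|\le KMJ_*\ \text{ if }e_*\ne e_0.\tag{6}$$

Let $\varphi$ be the function of Section IV-B for $e_0$. We have $A_e=\tau_ez_e$ for active $e\ne e_0$, while $A_{e_0}=\tau_{e_0}z_{e_0}+\varphi(X_t)-\varphi(X_0)$. By (5), the pair $(x,y)=(X_0,X_t)$ satisfies

$$\Big|\varphi(y)-\varphi(x)-t+\sum_e\tau_ez_e\Big|\le\sigma.\tag{7}$$

For $x\in B$, let $U_x$ be the set of $y\in B$ such that (7) holds for some integer circulation $z$ obeying (6). This set is deterministic. We have shown that

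$$\mathcal G\cap\{X_0,X_t\in B\}\subset\{X_0\in B,\ X_t\in U_{X_0}\}.\tag{8}$$

*Step 4: the sets $U_x$ are small.* There is a directed simple cycle $\Gamma$ in $H$ that contains $e_0$ and uses only threads of current at least $J_0/b$. To see this, consider the set of junctions reachable from the end of $e_0$ along such oriented threads. If it missed the start of $e_0$, its inflow would be at least $J_0$ and its outflow would be less than $J_0$, which is impossible.

Choose a spanning tree of $H$ containing $\Gamma\setminus\{e_0\}$. If $J_*<J_0/b$, choose it to avoid $e_*$. This is possible because $e_*$ is then not on $\Gamma$, and it is not a bridge, as bridges carry no current.

The threads outside the tree are $e_0$ and $k$ others, say $f_1,\dots,f_k$. Let $\Lambda$ be the number of values of $(z_{f_1},\dots,z_{f_k})$ allowed by (6). We always have $\Lambda\le(2KM+1)^k\le(4KM)^k$.

If $J_*<J_0/b$, then $e_*$ is one of the $f_i$. As $1\le rJ_*\le2KMJ_*$, this coordinate takes at most $4KMJ_*$ values, and so $\Lambda\le(4KM)^kJ_*$. In either case,

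$$\Lambda\,\frac{J_0}{J_*}\le b\,(4KM)^k.\tag{9}$$

A circulation is determined by its values outside the tree. So two integer circulations that agree on $f_1,\dots,f_k$ differ by an integer multiple of the unit circulation around $\Gamma$. The vector $(z_{f_1},\dots,z_{f_k})$ therefore determines $\sum_e\tau_ez_e$ modulo

$$\tau(\Gamma):=\sum_{e\in\Gamma}\tau_e\ge\tau_{e_0}>0.$$

The values of $\varphi$ lie in $[0,\tau(\Gamma)]$. Hence, given $x$ and this vector, (7) confines $\varphi(y)$ to at most two intervals, each of length at most $2\sigma$.

By Lemma 4(a), each interval accounts for $m$-mass at most $1+r+2\sigma J_0\le3\sigma J_0$. Here we used $1+r\le3KM\le3K\sqrt t\le\sigma J_0$. With (9) we obtain

$$\pi(U_x)\le\frac{6\Lambda\sigma J_0}N\le42b^2K^2(4K)^k\,\frac{M^{k+1/2}}{N^{1/2}}\le42b^2K^2(4K)^k\,\theta^{k+1/2}.$$

Fix $\theta$ so that the last expression is at most $\beta/4$.

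*Step 5: the contradiction.* By (8) and the assumption $d(t)\le\beta/4$,

$$\pi(B)\Big(\pi(B)-\frac\beta4\Big)\le\mathbb P(X_0,X_t\in B)\le\frac{\beta^2}4+\pi(B)\Big(\frac\beta4+\frac\beta4\Big).$$

This is impossible, since $\pi(B)\ge5\beta$. ∎

## V. The case of one chord

For $k=1$, the two theorems give the order of the best mixing time on every graph whose chord is long.

*Corollary 1:* Fix $\alpha>0$. Add to the $n$-cycle one edge whose ends are at distance at least $\alpha n$ along the cycle. Among irreducible chains on this graph with uniform stationary distribution, the smallest value of $t_{\rm mix}(1/8)$ is $\Theta(n^{4/3})$ as $n\to\infty$, with constants depending only on $\alpha$.

*Proof:* The lower bound is Theorem 2 with $k=1$. For the upper bound, let $F_1$ be a shortest arc between the ends of the chord, ends included. Let $S_1$ be the rest of the cycle. Apply Theorem 1 with $\min(\alpha,1/3)$ in place of $\alpha$. ∎

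This covers the diameter considered in [2]. There the gain over reversible chains is of order $n^{2/3}$ rather than a constant. It also covers a uniformly random chord with probability at least $1-2\alpha-o(1)$, so the order $n^{3/2}$ of [7] and [8] is not optimal for those graphs.

The chain has a simple description. It circles quickly on one side of the chord, and crosses the other side with a drift of order $n^{-1/3}$. One crossing takes order $n^{4/3}$ steps and has fluctuations of order $n$. That is enough to randomize the position on the fast side.

## VI. Conclusions

The quadratic bound for the cycle is the first of a sequence of sharp bounds. For each fixed $k$, the best mixing time to the uniform distribution, over all placements of $k$ chords and all transition probabilities, has order $n^{1+1/(2k+1)}$. The exponents are $2,\ 4/3,\ 6/5,\ 8/7,\dots$, and no other connected graph with minimum degree at least two and $n+k$ edges does better.

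The lower bound applies to every placement of the chords. The matching construction requires the chords to cut off disjoint arcs of linear length and to leave one more such arc. We have not determined the best order for other placements, such as two crossing chords, nor the behavior when $k$ grows with $n$.
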